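# Undecidability of Recovery and Approximate Safety for Linear Systems under Severe Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A severe sensor attack leaves several states of a linear system consistent with the measurements, and one input must then keep all of them in a polyhedral safe set. We ask whether an algorithm can tell when this is possible, if the requirement is only imposed eventually or approximately. For a controllable plant with a bounded safe set and a uniquely reconstructible state, one linear program decides whether the state can be returned to the safe set and kept there. We prove that with one sensor too few this problem is $\Sigma^0_2$-complete, hence undecidable even with an oracle for the halting problem. This holds for a fixed single-input plant, whatever its true initial state. For a second fixed plant, which has unstable uncontrollable modes and an unbounded safe set, no algorithm distinguishes data that admit safety with a margin from data for which every input incurs unbounded violations. In both plants the control barrier function condition is feasible throughout the safe set. We also show that the least asymptotic violation can be approximated for controllable, sparse observable plants with bounded safe sets.

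## I. Introduction

Cyber-physical systems act on measurements that an adversary may be able to forge. In the standard model, an omniscient attacker controls up to $s$ sensors of a linear plant. The state can be reconstructed under every such attack exactly when the plant is $2s$-sparse observable [2], [3], although reconstruction is NP-hard in general [4].

Tan, Ong, Tabuada and Ames [1] asked what can be guaranteed below this threshold, where they call the attack *severe*. They describe the set of plausible states and impose a control barrier function (CBF) condition [6], [7] on all of them. If the resulting quadratic program stays feasible, a safe state remains safe and an unsafe state approaches the safe set. A faster and more conservative filter appears in [5]. These works leave open how to recognize the data for which such guarantees are achievable.

Existing results suggest that this should be tractable, at least if transients or small violations are tolerated. For controllable plants with known state and compact polytopic constraints, safety is decidable up to any tolerance [8]. Whether a system of linear inequalities between consecutive real states has an infinite solution from *some* initial state was recently shown to be decidable [9], [10]. Undecidability results for related models use nonconvex input sets [11], integer variables [10], [12], or a prescribed nonlinear feedback [13]. For convex input sets, [11] proves that reachability is as hard as the Positivity problem for linear recurrences.

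We show that under severe attacks neither relaxation restores decidability in general. Our contributions are as follows.

1. For a fixed controllable plant with a bounded safe set and $2s$ identical sensors, deciding whether safety can be recovered in finite time is $\Sigma^0_2$-complete (Theorem 1). With one more sensor, recovery is always possible.
2. For a fixed plant with unstable uncontrollable modes and an unbounded safe set, no algorithm distinguishes safety with a margin from unavoidable unbounded violation (Theorem 2).
3. We identify two limits to these results for $s$-sparse observable plants. If the plant is controllable and the safe set is bounded, the least asymptotic violation can be approximated (Theorem 3). If the CBF condition is feasible on the whole state space, there is an exact safety criterion, and checking it is equivalent to the Positivity problem (Proposition 3).

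A controller that may ignore a transient can erase any computation stored in the initial state. Our main idea is to let the attacker restart the computation infinitely often, through the difference between two plausible states, which no input affects. Forced restarts go back to Hooper [14]. We trigger them with a sequence of the form $j(1-\cos j\theta)$, whose Diophantine behavior Ouaknine and Worrell used in their study of Positivity [15].

**Notation:** Vector inequalities and absolute values are entrywise, and a scalar added to or compared with a vector acts on every entry. We write $\mathcal W_k$ for the $k$-th recursively enumerable subset of $\mathbb N$. A problem is in $\Sigma_2^0$ if it has the form $\exists a\,\forall b\,P$ with $P$ decidable. The set $\{k:\mathcal W_k\text{ is finite}\}$ is $\Sigma^0_2$-complete, and is therefore undecidable even with a halting oracle [16].

## II. Problem formulation

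We use the model of [1]:
$$
\begin{aligned}
x(\tau+1)&=Ax(\tau)+Bu(\tau),\\
y(\tau)&=Cx(\tau)+e(\tau),\\
\mathcal C&=\{x\in\mathbb R^n: h(x):=Hx+q\ge0\}.
\end{aligned}\tag{1}
$$
The input is unconstrained, each of the $p$ entries of $y$ is one sensor, and $\mathcal C$ is nonempty. Matrices and data given to an algorithm are rational.

**Assumption 1.** The attack $e$ is arbitrary on an unknown fixed set of at most $s$ sensors, and zero on the others.

Let $\mathcal D_t$ be the input-output data up to a time $t\ge n-1$. An initial state is *plausible* if it explains $\mathcal D_t$ under Assumption 1. Given future inputs, $\mathcal X^\tau$ denotes the set of plausible initial states propagated to time $\tau$.

The system is *$r$-sparse observable* if it remains observable after any $r$ sensors are removed. All systems below are $s$-sparse observable. The set $\mathcal X^t$ is then finite and can be computed by solving linear equations [1, Propositions 1 and 2].

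**Definition 1** (Barrier functions). The function $h$ is a *CBF on $\mathcal C$* if, for some $\gamma\in(0,1)$, every $x\in\mathcal C$ admits an input $u$ with
$$h(Ax+Bu)\ge(1-\gamma)h(x).\tag{2}$$
It is a *global CBF* if this holds for every $x\in\mathbb R^n$, which is the definition used in [1].

**Definition 2** (Safety and recovery). The *violation* at time $\tau$ is
$$V(\tau)=\max_{x\in\mathcal X^\tau}\max_i\,\max\{0,-h_i(x)\}.$$
The data are *safe* if some input sequence gives $V(\tau)=0$ for all $\tau\ge t$. They are *recoverable* if some input sequence gives $V(\tau)=0$ for all large $\tau$. The *least asymptotic violation* is $V^*=\inf_u\limsup_{\tau\to\infty}V(\tau)$.

A filter that enforces (2) on all plausible states gives $V(\tau)=O((1-\gamma)^\tau)$. Definition 2 uses open-loop inputs, but feedback cannot do better in the worst case.

**Lemma 1.** *Under any feedback law, the measurements can be continued so that every plausible initial state remains plausible forever.*

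*Proof.* Two plausible states that both explain the readings of sensor $i$ differ by a vector annihilated by $C_i,C_iA,\dots,C_iA^{n-1}$. By the Cayley–Hamilton theorem they predict the same future readings for that sensor. Let the sensor report this prediction, or anything if no plausible state explains its readings. Each plausible state then continues to agree with the same sensors. ∎

Along this continuation a feedback law produces a single input sequence, and any plausible state could be the true one. We study two relaxations of the online problem [1, Problem 2].

**Problem 1** (Recovery). Given $\mathcal D_t$, decide whether it is recoverable.

**Problem 2** (Approximate safety). Given $\mathcal D_t$, answer "yes" if some input keeps $h\ge1$ on all plausible states forever, and "no" if every input gives $\sup_\tau V(\tau)=\infty$. In all other cases either answer is accepted.

## III. Limits of safety verification and safe control

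We first settle Problem 1 when the state is unique. We then build a system of linear inequalities that computes without an initial condition, and realize it through sensor attacks.

### A. Recovery when the state is unique

**Proposition 1.** *Suppose $(A,B)$ is controllable, $\mathcal C$ is bounded, and $\mathcal X^t$ is a singleton. The following are equivalent:*

1. *The data are recoverable.*
2. *Some input gives $V(\tau)\to0$.*
3. *The linear program $x=Ax+Bu$, $Hx+q\ge0$ is feasible.*

*Proof.* Clearly 1 implies 2. Under 2 the trajectory is bounded, and any limit point $\bar x$ of its time averages lies in $\mathcal C$. Averaging the dynamics gives $(I-A)\bar x\in\operatorname{Im}B$, which is 3. Under 3, steer to the equilibrium and stay there. ∎

### B. A polytope that computes

A *countdown machine* has a finite set of modes, two maps $\pi_0,\pi_1$ from modes to modes, and a nonnegative integer $\kappa(\mu)$ for each mode $\mu$. A configuration $(\mu,a,b)$, with nonnegative integers $a,b$, evolves by
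$$
(\mu,a,b)\mapsto
\begin{cases}
(\pi_0(\mu),\,a-1,\,b+\kappa(\mu)),&a>0,\\
(\pi_1(\mu),\,b,\,0),&a=0.
\end{cases}
$$
A *round* consists of counting $a$ down to zero and then performing the swap in the second line.

**Lemma 2.** *There is a countdown machine with modes $\mu_0\ne\mu_*$ whose run from $(\mu_0,2^k,0)$ visits $\mu_*$ exactly $|\mathcal W_k|$ times, for every $k$.*

*Proof.* We use Minsky's encoding [17]. Take a register machine with increment and decrement-or-jump instructions that, on input $k$, runs forever and executes a marked increment once for each element of $\mathcal W_k$. Let its first instruction be unmarked. Store its registers $r_i$ as $a=\prod_ip_i^{r_i}\ge1$, where $p_i$ is the $i$-th prime.

An increment of $r_i$ takes one round with $\kappa=p_i$. This round spends its first step in an entry mode and its other steps in a second mode. Let $\mu_*$ be the entry mode of the marked increment.

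A decrement-or-jump starts with a round that cycles through $p_i$ modes with $\kappa=1$. This copies $a$ and leaves $a\bmod p_i$ in the mode. If the residue is nonzero, $\pi_1$ performs the jump. Otherwise it starts a round that cycles through $p_i$ further modes, with $\kappa=1$ in one of them and $\kappa=0$ in the rest. That round produces $a/p_i$. ∎

Fix this machine. Encode $(\mu,a,b)$ as the point of the unit cube
$$\xi=(\omega,z,w,\bar z,\bar w)=(\mathbf e_\mu,\,3^{-a},\,9^{-a},\,3^{-b},\,9^{-b}),$$
where $\mathbf e_\mu$ is the unit vector of the mode. Let $\xi^k_0,\xi^k_1,\dots$ encode the run in Lemma 2. Carrying the square $w=z^2$ will rule out convex mixtures of the two branches. Monniaux [18] uses points on a parabola for a related purpose.

**Lemma 3.** *There is a rational polytope $Q$ such that, for every $k$, the encoded run is the only infinite sequence that starts at $\xi_0^k$ and has all its consecutive pairs in $Q$.*

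*Proof.* The two branches act by the affine maps
$$
\begin{aligned}
T_{\mu,0}(\xi)&=(\mathbf e_{\pi_0(\mu)},\,3z,\,9w,\,3^{-\kappa(\mu)}\bar z,\,9^{-\kappa(\mu)}\bar w),\\
T_{\mu,1}(\xi)&=(\mathbf e_{\pi_1(\mu)},\,\bar z,\,\bar w,\,1,\,1).
\end{aligned}
$$
For each mode $\mu$ and each $\beta\in\{0,1\}$, take the polytope of triples $(\xi,\beta,\xi')$ in the unit cube with $\omega=\mathbf e_\mu$ and $\xi'=T_{\mu,\beta}(\xi)$. Let $P$ be the convex hull of these pieces. Each $(\mathbf e_\mu,\beta)$ is a vertex of a cube. Hence a point of $P$ with $\omega=\mathbf e_\mu$ and $\beta\in\{0,1\}$ belongs to the corresponding piece.

Let $Q$ consist of the pairs $(\xi,\xi')$ for which some $\beta$ satisfies $(\xi,\beta,\xi')\in P$ and
$$z'\ge3z-3\beta,\qquad w'\le9w-8\beta,\qquad w\ge2z-1,\qquad 2\beta\ge3z-1.\tag{3}$$
This is a rational polytope. The encoded run satisfies (3), with $\beta=0$ when $a>0$ and $\beta=1$ when $a=0$.

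Conversely, take an infinite sequence starting at the encoding of some $(\mu,a,b)$, with witnesses $\beta_i\in[0,1]$. Iterating the first two inequalities of (3) gives
$$z_a\ge1-3\sum_{i<a}3^{a-1-i}\beta_i,\qquad w_a\le1-8\sum_{i<a}9^{a-1-i}\beta_i.$$
The third inequality, at step $a$, then yields
$$\sum_{i<a}\left(8\cdot9^{a-1-i}-6\cdot3^{a-1-i}\right)\beta_i\le0.$$
Every coefficient is positive, so $\beta_i=0$ for all $i<a$. The first $a$ steps therefore follow the machine, and $z_a=1$. The last inequality of (3) forces $\beta_a=1$, so the swap also follows the machine. Induction over rounds completes the proof. ∎

Write $Q=\{(\xi,\xi'):g(\xi,\xi')\ge0\}$, where $g$ is a rational affine map scaled so that $g\ge-1$ on the unit cube.

### C. Restarting the computation

Lemma 3 needs an exact initial state and exactly satisfied constraints. We now remove both requirements. Let $\alpha=(3+4\mathrm i)/5$ and, for a positive integer $M$, define the rational sequence
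$$r(j)=Mj\,|\alpha^j-1|^2=2Mj\,(1-\operatorname{Re}\alpha^j).$$
The number $\alpha$ is not an algebraic integer, so it is not a root of unity. Thus $r(j)>0$ for $j\ge1$. Put
$$\mathcal T=\{j\ge1:r(j)<1\},\qquad \ell_j=\lceil\log_2(1/r(j))\rceil\quad(j\in\mathcal T).$$

**Lemma 4.** *We have $\liminf_{j\to\infty}r(j)=0$. If $M$ is large enough, any $j<j'$ in $\mathcal T$ satisfy $j'-j>2\ell_j$.*

*Proof.* Dirichlet's approximation theorem gives infinitely many $j$ with $|\alpha^j-1|\le2\pi/j$. This proves the first claim.

For the second, we use a standard consequence of Baker's theorem [19]. If an algebraic number $\alpha$ of modulus one is not a root of unity, there are $c_1,c_2>0$ such that $|\alpha^j-1|^2\ge c_1j^{-c_2}$ for all $j\ge1$. When $Mc_1\ge1$, this gives $\ell_j\le1+c_2\log_2j$. For $j<j'$ in $\mathcal T$,
$$c_1(j'-j)^{-c_2}\le|\alpha^{j'}-\alpha^j|^2\le\left(|\alpha^{j'}-1|+|\alpha^j-1|\right)^2\le\frac4{Mj}.$$
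Hence $j'-j\ge(c_1Mj/4)^{1/c_2}$. For large $M$, this exceeds $2+2c_2\log_2j$ for every $j\ge1$. ∎

Fix such an $M$. Let $\omega_*$ be the entry of $\xi$ that indicates the mode $\mu_*$. Consider the following constraints on $X=(\xi,\sigma,\nu,K)$, where $\sigma,\nu,K$ are scalars:
$$0\le\xi(j)\le1,\qquad|\xi(j)-\xi_0^k|\le r(j),\tag{4a}$$
$$0\le\sigma(j)\le r(j),\qquad\sigma(j+1)\le2\sigma(j),\tag{4b}$$
$$g(\xi(j),\xi(j+1))\ge-\sigma(j),\tag{4c}$$
$$\nu(j+1)\ge\nu(j)+\omega_*(j)-\sigma(j),\qquad0\le\nu(j)\le K(j),\qquad K(j+1)\le K(j).\tag{4d}$$

When $r(j)$ is small, the machine is reset and the slack $\sigma$ almost vanishes. The slack can at most double at each step, so the machine must then run for a long time. The variable $\nu$ counts its visits to $\mu_*$ against the cap $K$.

In matrix form, (4) reads
$$FX(j)+GX(j+1)+f_k(j)\ge0,\qquad f_k(j)=f^0_k+r(j)f^1.\tag{5}$$
Here $F,G,f^1$ are fixed and rational. The rational vector $f_k^0$ is computable from $k$ and bounded uniformly in $k$. Every entry of $f_k$ satisfies the linear recurrence with characteristic polynomial $(\zeta-1)^2(\zeta^2-\frac65\zeta+1)^2$.

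**Proposition 2.**

1. *If $\mathcal W_k$ is finite, (5) has a solution on $j\ge1$ with all entries in $[0,\max\{1,|\mathcal W_k|\}]$.*
2. *If $\mathcal W_k$ is infinite and $\varepsilon(j)\ge0$ is summable, no real sequence satisfies $FX(j)+GX(j+1)+f_k(j)\ge-\varepsilon(j)$ for all large $j$.*

*Proof.* *Finite case.* For each $j\in\mathcal T$ set
$$\xi(j+i)=\xi^k_i\quad(0\le i\le\ell_j),\qquad\sigma(j+i)=2^ir(j)\quad(0\le i<\ell_j).$$
By Lemma 4 these windows are disjoint. At all remaining times set $\xi=\xi_0^k$ and $\sigma=1$.

Constraints (4a) and (4b) hold because $r\ge1$ outside $\mathcal T$ and $2^{\ell_j-1}r(j)<1\le2^{\ell_j}r(j)$. Constraint (4c) holds because each step either follows the machine or has $\sigma=1$.

Set $K\equiv|\mathcal W_k|$, $\nu(1)=0$ and $\nu(j+1)=\max\{0,\nu(j)+\omega_*(j)-\sigma(j)\}$. Then $\nu$ can increase only during the $\ell_j$ steps that start at some $j\in\mathcal T$, and by at most $\min\{\ell_j,|\mathcal W_k|\}$ in total. During the steps $j+\ell_j+1,\dots,j+2\ell_j$ we have $\omega_*=0$ and $\sigma=1$. So $\nu$ is back at zero by the next element of $\mathcal T$, and (4d) holds.

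*Infinite case.* Suppose such a sequence exists. Since $K(j+1)\le K(j)+\varepsilon(j)$, the sequence $K$ is bounded above. Hence $\nu$ is bounded.

Choose times $j\to\infty$ along which $r(j)\to0$. By (4b) and $\varepsilon\to0$, we have $\sigma(j+i)\to0$ for each fixed $i$. By (4a), $\xi$ is bounded, so along a diagonal subsequence $\xi(j+i)$ converges to some $\hat\xi_i$ for every $i$. Taking limits in (4a) and (4c) gives $\hat\xi_0=\xi_0^k$ and $(\hat\xi_i,\hat\xi_{i+1})\in Q$. Lemma 3 yields $\hat\xi_i=\xi_i^k$.

Now sum the first inequality of (4d) over $I$ steps. Along the subsequence, $\liminf\,[\nu(j+I)-\nu(j)]$ is at least the number of visits to $\mu_*$ in the first $I$ steps of the run. This number tends to infinity with $I$, which contradicts the boundedness of $\nu$. ∎

The term $r(j)$ is essential. With a constant vector in place of $f_k(j)$, the existence of an infinite real solution of (5) is decidable [9], [10].

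### D. Recovery under severe attacks

We realize (5) with two plausible states. Periodically, their difference spans the full width of the safe set in one coordinate. This presses them against opposite sides of the set, where the facets encode (5).

**Theorem 1.** *For every $s\ge1$ and $\rho\in(0,1)$ there is a rational system (1) with the following properties:*

- *It has one input, $(A,B)$ is controllable, and the powers of $A$ are bounded.*
- *It has $2s$ identical sensors, each of which alone makes it observable.*
- *The set $\mathcal C$ is bounded, has the origin in its interior, and $h$ is a CBF on $\mathcal C$.*

*Moreover, there are bounded attack signals $d_k$, computable from $k$, such that the following holds. Let $\mathcal D_{n-1}$ result from adding $d_k$ to $s$ of the sensors, for any true initial state and any past inputs.*

1. *If $\mathcal W_k$ is finite, the data are recoverable.*
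2. *If $\mathcal W_k$ is infinite, no input achieves $V(\tau)=O(\rho^\tau)$.*

*Consequently, Problem 1 is $\Sigma^0_2$-complete for this fixed system.*

*Proof.* *Plant and attack.* Fix a rational $\lambda\in(\rho,1)$. Let $N$ be the dimension of $X$, let $J$ be the number of rows of (5), and put $L=N+J+1$. Define the scalar sequence $d_k$ by concatenating the blocks
$$\big(0_N,\ \lambda^jf_k(j),\ 4\big)\in\mathbb Q^L,\qquad j=0,1,\dots$$
It satisfies the recurrence of order $n=7L$ with characteristic polynomial
$$\chi(\zeta)=(\zeta^L-1)(\zeta^L-\lambda)^2\left(\zeta^{2L}-\tfrac65\lambda\zeta^L+\lambda^2\right)^2.$$
Let $A$ be the companion matrix of $\chi$, let $B=(0,\dots,0,1)^\top$, and let every sensor measure $x_1$. A trajectory is then a sliding window $x(\tau)=(\eta(\tau),\dots,\eta(\tau+n-1))$ of a scalar sequence, whose next term the input chooses freely. The plant is controllable and is observable from each sensor. The roots of $\chi$ lie in the closed unit disk and those on the circle are simple, so the powers of $A$ are bounded.

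Any one sensor determines the state, and a plausible state must agree with $s$ sensors. There are therefore exactly two plausible trajectories, $x^-$ and $x^+$. Their scalar sequences satisfy $\eta^+=\eta^-+d_k$ under every input.

*Safe set.* Let $\|x\|_*=\max_i|x_i|/(2\cdot4^{n-i})$. Split the last $2L$ entries of $x$ into two blocks, $(Y,\varphi,\cdot)$ and $(Y',\varphi',x_n)$, with $Y,Y'\in\mathbb R^N$ and $\varphi,\varphi'\in\mathbb R^J$. Define the linear maps
$$g^+(x)=\epsilon\,(FY+\lambda^{-1}GY'+\varphi),\qquad g^-(x)=\epsilon\,(\varphi,-\varphi),$$
where the rational $\epsilon>0$ is so small that $|g^\pm(x)|\le\|x\|_*$. Set
$$\mathcal C=\{x:\ \|x\|_*\le1,\ \ x_n\le2+g^+(x),\ \ -x_n\le2+g^-(x)\}.\tag{6}$$
This polytope is bounded, and
$$\|x\|_*\le1\ \text{ and }\ |x_n|\le1\quad\Longrightarrow\quad x\in\mathcal C.\tag{7}$$
In particular, the origin is an interior point.

For $x\in\mathcal C$, choose $u$ so that $v=\frac13\big(4(Ax+Bu)-x\big)$ has $v_n=0$. For $i<n$ we have $v_i=(4x_{i+1}-x_i)/3$, so $\|v\|_*\le2/3$ and $v\in\mathcal C$ by (7). Thus
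$$h(Ax+Bu)=\tfrac14h(x)+\tfrac34h(v)\ge\tfrac14h(x),$$
and $h$ is a CBF on $\mathcal C$.

*Finite case.* Take the bounded solution $X$ from Proposition 2. Choose inputs so that, for all large $j$, the $j$-th blocks are
$$\eta^-:\ \big(\lambda^jX(j),\,0,\,-2\big),\qquad\eta^+:\ \big(\lambda^jX(j),\,\lambda^jf_k(j),\,2\big).$$
For large $j$, all entries of these blocks except the last have absolute value at most one. Thus eventually $\|x^\pm\|_*\le1$, and (7) covers every time at which the window does not end with a complete block.

When the window ends with block $j+1$, we have $x_n^\pm=\pm2$ and
$$g^+(x^+)=\epsilon\lambda^j\big(FX(j)+GX(j+1)+f_k(j)\big)\ge0,\qquad g^-(x^-)=0.$$
The other two inequalities involving $g^\pm$ have left side $-2$ and right side at least $1$. Both states therefore lie in $\mathcal C$ at all large times.

*Infinite case.* Suppose $V(\tau)=O(\rho^\tau)$. The window ends with block $j+1$ at time $(j-5)L$, when both states satisfy (6) up to $O(\rho^j)$. Since $x^+_n-x^-_n=4$ and $|x_n^\pm|\le2+O(\rho^j)$, we get $x^\pm_n=\pm2+O(\rho^j)$. Hence
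$$g^+(x^+)\ge-O(\rho^j),\qquad g^-(x^-)\ge-O(\rho^j).$$
By the second inequality, the $\varphi$-part of $x^-$ is $O(\rho^j)$. The $\varphi$-part of $x^+$ is therefore $\lambda^jf_k(j)+O(\rho^j)$. Let $\lambda^jX(j)$ denote the first $N$ entries of block $j$ of $\eta^+$. The first inequality becomes
$$FX(j)+GX(j+1)+f_k(j)\ge-O\big((\rho/\lambda)^j\big),$$
which contradicts Proposition 2.

*Completeness.* The two cases prove $\Sigma_2^0$-hardness. For membership, we claim that data are recoverable if and only if there is a $T_0$ such that, for every $T$, some input gives $V=0$ on $[T_0,T]$. For given $T_0$ and $T$, this is a rational linear program.

Necessity is clear. For sufficiency, follow one plausible state and use compactness of $\mathcal C$ to extract a pointwise limit of its finite trajectories from time $T_0$ on. Reachability of $x(T_0)$, the conditions $x(\tau+1)-Ax(\tau)\in\operatorname{Im}B$, and the safety constraints are all closed. The limit is therefore an infinite trajectory with $V=0$ from $T_0$ on. ∎

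One more copy of the sensor makes this system $2s$-sparse observable. All data are then recoverable by Proposition 1, since the origin is a safe equilibrium.

**Corollary 1.** *For the system of Theorem 1, no algorithm returns, on all recoverable data, a time by which recovery can be completed.*

*Proof.* With a halting oracle, one could test whether the algorithm returns some $T_0$, and then whether the linear programs above are feasible for every $T$. This would decide a $\Sigma^0_2$-complete problem. ∎

### E. Approximate safety

The unavoidable violations in Theorem 1 may decay. If the safe set is unbounded and the plant has uncontrollable modes, they can be made unbounded.

**Theorem 2.** *For every $s\ge1$ there is a rational, $(2s-1)$-sparse observable system (1), with unstable uncontrollable modes, in which $\mathcal C$ is a polyhedral cone and $h$ is a CBF on $\mathcal C$. From $k$ one can compute data $\mathcal D_{n-1}$ with exactly two plausible states, both satisfying $h\ge1$ at times $0,\dots,n-1$, such that:*

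1. *If $\mathcal W_k$ is empty, some input keeps $h\ge1$ on both states forever.*
2. *If $\mathcal W_k$ is finite, the data are recoverable.*
3. *If $\mathcal W_k$ is infinite, every input gives $\sup_\tau V(\tau)=\infty$.*

*Consequently, no algorithm solves Problem 2 for this fixed system, and deciding whether some input gives $V(\tau)\to0$ is $\Sigma_2^0$-hard.*

*Proof.* *Plant.* The sequences $2^\tau f_k(\tau)$ satisfy a common linear recurrence. Hence there are fixed rational matrices $S,E$ such that
$$v(\tau+1)=Sv(\tau),\qquad Ev(\tau)=2^\tau f_k(\tau),$$
where $v(0)$ is computable from $k$ and bounded uniformly in $k$. Include in $v$ an extra constant coordinate $v_1$, whose value is chosen below.

The state is $x=(Y,Y',v,a,\delta,\psi)$, with $Y,Y'$ of the same dimension as $X$ and with scalars $a,\delta,\psi$. Under the input $(u_1,u_2)$, its successor is
$$(Y',\ u_1,\ Sv,\ \Lambda a,\ \Lambda\delta,\ u_2),$$
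where $\Lambda$ is a large integer. Each coordinate is measured by $2s$ sensors, so the system is $(2s-1)$-sparse observable. Write $R(x)=FY+\frac12GY'+Ev$, and define $\mathcal C$ by
$$|Y|,|Y'|,|v|\le a,\qquad R(x)+\psi+a+\delta\ge0,\qquad v_1+a-\delta-\psi\ge0.\tag{8}$$
The entries of $h$ are the slacks in these inequalities.

*Barrier condition.* Let $x\in\mathcal C$ and $\tilde x=Ax+Bu-x/2$. Choose the input so that $\tilde Y'=0$ and $\tilde\psi=\tilde v_1+\tilde a-\tilde\delta$. The last inequality of (8) then holds for $\tilde x$, and the middle one reads
$$R(\tilde x)+\tilde v_1+2\tilde a\ge0.$$
The entries of $\tilde Y$, $\tilde v$ and $R(\tilde x)$ are at most $ca$ in absolute value, for a constant $c$ independent of $\Lambda$. Also $\tilde a=(\Lambda-\frac12)a$. Fix $\Lambda\ge\max\{c+1,\,3,\,\|S\|_\infty\}$. Then $\tilde x\in\mathcal C$, which is (2) with $\gamma=1/2$.

*Data.* Choose a rational $c_0\ge0$ such that
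$$2^\tau\big(GX+f_k(\tau)\big)\ge-c_0$$
for all $k$, all $0\le\tau\le n$, and all $X$ in the unit cube. Set $v_1=c_0+2$, and fix a rational $a_0\ge3+\sup_k\|v(0)\|_\infty$. Start from
$$Y=Y'=0,\qquad\psi=c_0+1,\qquad a=a_0,\qquad\delta=\pm a_0,$$
and apply $u_1=0$, $u_2=c_0+1$ at times $0,\dots,n-2$.

Let $s$ of the sensors for $\delta$ report each sign, and let all other sensors report their common value. Every state disagrees with at least $s$ sensors for $\delta$, so a plausible state must agree with all the remaining sensors. There are thus exactly two plausible trajectories. They have $\delta=\pm a$ and coincide in all other coordinates. Up to time $n-1$ both satisfy $R\ge-c_0$ and $|v|\le a-1$, and hence $h\ge1$.

*Empty and finite cases.* Take $X$ from Proposition 2. Keep $\psi=c_0+1$, and choose $u_1$ so that $Y(\tau)=2^\tau X(\tau)$ for $\tau\ge n+1$. At these times $R\ge0$. Since $\Lambda\ge3$, the bounds $|Y|,|Y'|\le a$ hold eventually, and the data are recoverable.

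If $\mathcal W_k$ is empty, $X$ stays in the unit cube. Then $R\ge-c_0$ and $|Y|,|Y'|,|v|\le a-1$ at all times. Hence $h\ge1$ forever.

*Infinite case.* Suppose $V\le\bar V$ at all times. The state with $\delta=a$ gives $\psi\le v_1+\bar V$. The state with $\delta=-a$ gives $R+\psi\ge-\bar V$. Thus $R\ge-v_1-2\bar V$. The sequence $X(\tau)=2^{-\tau}Y(\tau)$ then satisfies (5) up to errors $O(2^{-\tau})$, contrary to Proposition 2.

Finally, from any program one can compute a $k$ such that $\mathcal W_k=\mathbb N$ if the program halts and $\mathcal W_k=\emptyset$ otherwise. By cases 1 and 3, an algorithm for Problem 2 would decide halting. Cases 2 and 3 give the $\Sigma^0_2$-hardness. ∎

**Corollary 2.** *Consider any class of finite, algorithmically checkable certificates that imply that bounded violation is achievable. For the system of Theorem 2, some data that admit $h\ge1$ forever have no certificate in the class.*

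*Proof.* Otherwise, searching for certificates would enumerate the programs that never halt. ∎

**Remark 1.** Each plausible state in Theorem 2 could be kept safe on its own, by (2). Stacking the two also gives an attack-free linear system with the same gap. The approximate decision procedure of [8], which assumes controllability and compact constraints, therefore has no extension to all linear systems with polyhedral constraints.

### F. Two limits to the negative results

For controllable plants with bounded safe sets, the gap in Theorem 1 cannot be widened to a constant. The proof blends overlapping finite-horizon plans, in the spirit of averaging fixed horizon control [20].

**Theorem 3.** *Suppose (1) is rational, $s$-sparse observable and controllable, and $\mathcal C$ is bounded. Given $\mathcal D_t$ and a rational $\varepsilon>0$, an algorithm decides whether $V^*$ is finite. If it is, the algorithm computes $V^*$ to within $\varepsilon$, together with a controller that achieves $\limsup V\le V^*+\varepsilon$.*

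*Proof.* Follow one plausible state $x(\tau)$, and let $\Delta(\tau)$ list the differences between the plausible states and this one. The sequence $\Delta$ is a linear orbit that does not depend on the input. We can write $V(\tau)=\Phi_\tau(x(\tau))$, where the functions $\Phi_\tau$ are convex, piecewise linear and uniformly Lipschitz.

Boundedness of $\Delta$ can be read from the Jordan form of $A$. Since $\mathcal C$ is bounded, so is every set $\{x:h(x)\ge-c\}$. Hence $V^*=\infty$ if $\Delta$ is unbounded. Suppose now that it is bounded.

Fix a horizon $T$. Let $b(\tau)$ be the minimum of $\max_{\tau\le i\le\tau+2T}\Phi_i(w(i))$ over all trajectories $w$ of $(A,B)$ with free initial state. This linear program has a value that is a continuous piecewise linear function of $\Delta(\tau)$. Comparison with the zero trajectory shows that its minimizers lie in a ball of computable radius $R_0$, independent of $\tau$ and $T$. Clearly
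$$\bar b:=\limsup_{\tau\to\infty} b(\tau)\le V^*.$$

Let $w_j$ be a minimizer on $[jT,(j+2)T]$. At time $jT+i$, with $0\le i\le T$, define
$$\bar w=(1-i/T)\,w_{j-1}+(i/T)\,w_j,$$
and blend the inputs in the same way. By convexity, $\limsup\Phi_\tau(\bar w(\tau))\le\bar b$. The reference $\bar w$ obeys the dynamics up to an error of at most $2R_0/T$ per step. A deadbeat feedback therefore tracks it within $O(1/T)$ after $n$ steps. Under this controller,
$$\bar b\le V^*\le\limsup V\le\bar b+c/T,$$
where $c$ is computable and independent of $T$.

It remains to compute $\bar b$, which is the maximum of the value of the linear program over the limit points of $\Delta$. Up to a vanishing term, $\Delta(\tau)$ is a linear function of the $\tau$-th powers of the unit-modulus eigenvalues of $A$. By Kronecker's theorem, the limit points of these powers form the group defined by their multiplicative relations, and these relations are computable [15], [21]. So $\bar b$ is the optimal value of an explicit semialgebraic problem, which quantifier elimination solves. Take $T\ge c/\varepsilon$. ∎

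Theorems 1 and 2 require (2) only on $\mathcal C$. Requiring it everywhere makes feasibility at each step independent of earlier inputs.

**Proposition 3.** *Suppose (1) is $s$-sparse observable and $h$ is a global CBF. Let $\mathcal G$ be a finite set of generators of the cone $\{\theta\ge0:\theta^\top HB=0\}$. For $j\ge1$, consider the condition*
$$\sum_i\theta_i\min_{x\in\mathcal X^t}h_i(A^jx)\ge0\qquad\text{for all }\theta\in\mathcal G.\tag{9}$$
*The data are safe if and only if $\mathcal X^t\subseteq\mathcal C$ and (9) holds for all $j\ge1$. They are recoverable if and only if (9) holds for all large $j$.*

*For rational systems and data, these two problems are Turing-equivalent, respectively, to deciding whether a rational linear recurrence sequence is always nonnegative (Positivity) and eventually nonnegative (Ultimate Positivity).*

*Proof.* Multiplying (2) by $\theta^\top$, with $\theta\in\mathcal G$, gives
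$$\theta^\top H\big(A-(1-\gamma)I\big)x+\gamma\,\theta^\top q\ge0\qquad\text{for all }x\in\mathbb R^n.$$
Hence $\theta^\top HA=(1-\gamma)\theta^\top H$, and so $\theta^\top HA^iB=0$ for all $i\ge0$.

The plausible states at time $t+j$ are $A^jx+z+Bu$, where $x\in\mathcal X^t$, $u$ is the last input, and $z$ is the effect of the earlier inputs. By Farkas' lemma, some $u$ puts them all in $\mathcal C$ if and only if (9) holds with $\theta^\top Hz$ added to its left side. That term is zero, which proves both criteria.

Condition (9) holds exactly when it holds for every choice of one state $x$ per row. It therefore asserts the nonnegativity of finitely many linear recurrence sequences.

Conversely, given such a sequence $v$, compute a rational $\epsilon>0$ with $|\epsilon^{\tau+1}v(\tau)|\le1$ for all $\tau$. As in Theorem 1, take a companion plant whose two plausible scalar sequences differ by $2-\epsilon^{\tau+1}v(\tau)$. Let $\mathcal C=\{x:|x_n|\le1\}$, and choose data for which the two current values of $x_n$ are opposite. The input sets the next value of $x_n$, so $h$ is a global CBF. Both states fit in $\mathcal C$ at time $\tau$ exactly when $v(\tau+n-1)\ge0$. The finitely many earlier terms can be checked directly. ∎

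To our knowledge, the decidability of both Positivity problems remains open [15].

## IV. A 2D-vehicle example

The vehicle of [1] shows the mechanism of Theorem 1 in its simplest form. Along each axis, the acceleration equals the input minus $0.2$ times the velocity. The sampling time is $0.01$, and the constraints are $4\pm x_i\ge0$ for every position and velocity.

The attack in [1] leaves two candidates per axis. The vertical ones stay one unit apart and do not obstruct recovery. Suppose the horizontal ones initially differ by $\Delta_p$ in position and $\Delta_v$ in velocity, and put $\Delta_\infty=\Delta_p+5\Delta_v$, which we take to be nonnegative. Under every input, their separation at step $\tau$ is
$$\Delta_\infty-5\Delta_v\exp(-0.002\tau).$$
Park the first candidate at $-\Delta_\infty/2$ and compare this separation with the width $8$ of the safe set.

- If $\Delta_\infty<8$, the data are recoverable. The attack in [1] has $\Delta_\infty=6$.
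- If $\Delta_\infty>8$, then $V^*=(\Delta_\infty-8)/2$.
- If $\Delta_\infty=8$, then $V^*=0$, and the data are recoverable exactly when $\Delta_v\ge0$.

In the last case, a persistent offset uses up the width of the safe set and a decaying term decides recovery. Theorem 1 replaces this single exponential with the signal $\lambda^jf_k(j)$.

## V. Conclusions

For controllable plants with bounded safe sets, losing $2s$-sparse observability can turn recovery from a linear program into a $\Sigma^0_2$-complete problem. With unstable uncontrollable modes and an unbounded safe set, no algorithm separates safety with a margin from unbounded violation. Any checkable sufficient condition that applies to the whole model is therefore conservative, even on data with a margin.

These are worst-case statements about high-dimensional plants, and Theorem 3 shows that approximation remains possible in the controllable, bounded case. For that case we leave open whether one can decide that $V(\tau)\to0$ is achievable when no rate is prescribed.

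## References

[1] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Safety of linear systems under severe sensor attacks," *IEEE Conf. Decision and Control*, 2024. arXiv:2409.08413.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, 2014.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, 2016.

[4] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," *Automatica*, 2022.

[5] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Computationally efficient safe control of linear systems under severe sensor attacks," arXiv:2502.20718.

[6] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

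[7] A. Agrawal and K. Sreenath, "Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation," *Robotics: Science and Systems*, 2017.

[8] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," *IEEE Trans. Autom. Control*, 2017.

[9] "Termination is decidable for linear constraint loops over the reals," arXiv:2612.11770.

[10] "On the termination of linear constraint loops," arXiv:2612.20477.

[11] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of reachability in linear time-invariant systems," *Hybrid Systems: Computation and Control*, 2019.

[12] T. Karimov, "Termination is undecidable for linear constraint loops over the integers," arXiv:2612.41275.

[13] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930.

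[14] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, 1966.

[15] J. Ouaknine and J. Worrell, "Positivity problems for low-order linear recurrence sequences," *ACM-SIAM Symp. Discrete Algorithms*, 2014.

[16] R. I. Soare, *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[17] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[18] D. Monniaux, "On the decidability of the existence of polyhedral invariants in transition systems," *Acta Informatica*, 2019.

[19] A. Baker and G. Wüstholz, "Logarithmic forms and group varieties," *J. Reine Angew. Math.*, 1993.

[20] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," *Int. Green Computing Conf.*, 2012.

[21] D. W. Masser, "Linear relations on algebraic groups," in *New Advances in Transcendence Theory*. Cambridge Univ. Press, 1988.
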